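\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\uJE}{u_{\mathrm{JE}}}
\newcommand{\uIS}{u_{\mathrm{IS}}}

\title{Private Quantiles with Atoms:\\ Consistency from the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of several quantiles under differential privacy. Lalanne, Gastaud, Grislain, Garivier and Gribonval proved that the JointExp algorithm is consistent for regular densities, and that its jittered version HSJointExp reaches any prescribed precision when finitely many atoms are added. We obtain both results from one half-page argument, whose only probabilistic input is the weak law of large numbers at $4m$ fixed points, where $m$ is the number of quantiles. The argument uses neither densities nor order statistics, and for HSJointExp it covers every distribution on a bounded interval. We also recover their formula for the inverse sensitivity of a vector of quantiles by a direct count.
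\end{abstract}

\section{Introduction}

A statistic computed on personal data can reveal individual records. \emph{Differential privacy} (DP) \cite{dmns} limits this risk by requiring that no single record has much effect on the law of the released value. Quantiles are a natural test case, since an empirical quantile is itself one of the records.

Let $X$ be a random variable in a known interval $[a,b]$, with cumulative distribution function (CDF) $F$ and quantile function
\[
F^{-1}(p)=\inf\{x\in\mathbb{R} : F(x)\ge p\},\qquad p\in(0,1).
\]
Given levels $0<p_1<\dots<p_m<1$ and $n$ independent copies of $X$, the task is to estimate privately the vector $\bxi$ with coordinates $\xi_i=F^{-1}(p_i)$.

For one quantile, Smith \cite{smith} used the exponential mechanism \cite{mt}, in a form close to the \emph{Inverse Sensitivity} mechanism studied by Asi and Duchi \cite{ad}. Gillenwater, Joseph and Kulesza \cite{gjk} introduced \emph{JointExp}, which draws all $m$ estimates at once. They noted that repeated data points hurt it and that a small perturbation of the data helps in practice. Later algorithms were designed for large $m$ \cite{kss,imola}.

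The statistical analysis of JointExp is due to Lalanne et al.\ \cite{atoms}. They showed that it can fail at isolated atoms, that it is consistent for regular densities (their Theorem~5), and that its jittered version \emph{HSJointExp} handles mixtures of a regular density and finitely many atoms (their Theorem~7). Their proof of Theorem~5 combines a Chernoff bound for order statistics with two for the number of points in an interval, and then tunes a radius against upper and lower bounds on the density. Theorem~7 further requires a perturbation bound for quantile functions and a description of the zeros and discontinuities of the jittered density.

Two later analyses also work with densities. Lalanne, Garivier and Gribonval \cite{many} treat the algorithms of \cite{smith,kss} by controlling both the order statistics and the smallest gap between them. Ramsay and Diaz-Rodriguez \cite[Theorem~2]{box} bound the sample complexity of JointExp for bounded densities, using the general concentration theory of \cite{rjc}, which is based on Vapnik--Chervonenkis classes. For atoms they refer to \cite{atoms}.

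\subsection{Contributions and organization of the paper}

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:is} gives a shorter expression for the inverse sensitivity, from which Theorem~1 of \cite{atoms} follows. The consistency proof does not depend on that section.

Section~\ref{sec:consistency} contains our main contribution, a single proof of Theorems~5 and~7 of \cite{atoms} under weaker hypotheses. None of the intermediate results listed above is needed. We measure the error of a candidate by the values of the empirical CDF at its coordinates. Since that function is monotone, finitely many of its values control the utility of all the relevant candidates. Replacing the law of large numbers by Hoeffding's inequality then gives an explicit exponential bound. Appendix~\ref{sec:proofs} collects the proofs.

The tools are classical. Comparing the weight of the bad outputs with that of a good set of positive volume is the argument of McSherry and Talwar \cite{mt}. It is also used in \cite{atoms} and is standard for Gibbs posteriors \cite{ms}. Evaluating a monotone empirical function at fixed points is the textbook route to the consistency of the sample median \cite[Lemma~5.10]{vdv}. The elementary inequality \eqref{eq:sandwich} below is implicit in \cite[Appendix~C.5]{atoms}. Our contribution is to show that these three ingredients suffice, with or without atoms.

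\section{Background}
\label{sec:background}

A dataset $\bX\in[a,b]^n$ is viewed as a multiset, and all counts include multiplicities. The distance $d(\bX,\bY)$ is the least number of substitutions that turn $\bX$ into $\bY$. It equals $n$ minus the number of entries that they share. We write $\lambda$ for Lebesgue measure and $x_+=\max(x,0)$.

\subsection{Differential Privacy}

An algorithm $\mathcal{A}$ is $\epsilon$-DP if $\PP(\mathcal{A}(\bX)\in S)\le e^{\epsilon}\,\PP(\mathcal{A}(\bY)\in S)$ for every measurable $S$ whenever $d(\bX,\bY)=1$. The budget $\epsilon>0$ is fixed throughout. Our output space is
\[
O=\{\bq\in\mathbb{R}^m : a\le q_1\le\dots\le q_m\le b\}.
\]
The \emph{exponential mechanism} with utility $u$ draws a point of $O$ with Lebesgue density proportional to $e^{\epsilon u(\bX,\bq)/2}$. It is $\epsilon$-DP if one substitution in $\bX$ changes $u$ by at most $1$ \cite{mt}.

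\subsection{The inverse sensitivity mechanism}

Let $k_i=\lceil np_i\rceil$ for $1\le i\le m$, and let $\mathcal{Q}(\bX)$ be the vector of the entries of ranks $k_1,\dots,k_m$ in $\bX$. As in \cite{atoms}, we take $n(p_{i+1}-p_i)\ge1$ for $1\le i<m$, so that these ranks are distinct. The Inverse Sensitivity mechanism is the exponential mechanism with utility
\[
\uIS(\bX,\bq)=-\min\{d(\bX,\bY) : \mathcal{Q}(\bY)=\bq\}.
\]

\subsection{JointExp}

Set $q_0=a$, $q_{m+1}=b$, $p_0=0$ and $p_{m+1}=1$. JointExp is the exponential mechanism with utility
\[
\uJE(\bX,\bq)=-\frac12\sum_{i=1}^{m+1}\Big|\#\big(\bX\cap(q_{i-1},q_i]\big)-n(p_i-p_{i-1})\Big|.
\]
A substitution changes at most two counts, each by one, so JointExp is $\epsilon$-DP.

\section{Inverse Sensitivity counts the overflow}
\label{sec:is}

Instead of describing how to move points of $\bX$, we ask how many can be kept. Set $k_0=0$ and $k_{m+1}=n+1$. For $1\le i\le m+1$, define the load and the capacity of the $i$-th bin by
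\[
N_i=\#\big(\bX\cap[q_{i-1},q_i]\big),\qquad c_i=k_i-k_{i-1}-1,
\]
and let $D_i=N_i-(\lceil np_i\rceil-\lceil np_{i-1}\rceil)$.

\begin{theorem}
\label{thm:is}
If no coordinate of $\bq\in O$ belongs to $\bX$, then
\[
-\uIS(\bX,\bq)\;=\;\sum_{i=1}^{m+1}(N_i-c_i)_+\;=\;\frac12\sum_{i=1}^{m+1}|D_i|+\sum_{i=1}^{m}\mathbf{1}\{D_i\ge0\}.
\]
\end{theorem}

The last expression is the one in \cite[Theorem~1]{atoms}. The proof, given in Appendix~\ref{proof:is}, needs no distinction between bins in excess and bins in deficit, and it allows ties in the modified dataset.

\begin{remark}
\label{rem:link}
Suppose also that no data point equals $a$, and put $n_i=n(p_i-p_{i-1})$. The differences $N_i-n_i$ sum to zero, so $-\uJE=\sum_i(N_i-n_i)_+$. The numbers $n_i-c_i$ are nonnegative and sum to $m$, whence $0\le\uJE-\uIS\le m$. The output densities of the two mechanisms therefore agree almost everywhere up to a factor $e^{\epsilon m/2}$. Up to this factor, the probability bounds below also hold for Inverse Sensitivity.
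\end{remark}

\section{Consistency, with or without atoms}
\label{sec:consistency}

\subsection{The HSJointExp algorithm}

Let $\alpha\ge0$, and let $w,w_1,\dots,w_n$ be i.i.d.\ variables in $[-\alpha,\alpha]$, independent of the data. Following \cite[Section~5.1]{atoms}, HSJointExp runs JointExp on
\[
\tilde{\bX}=(X_1+w_1,\dots,X_n+w_n)
\]
over the interval $[a-\alpha,b+\alpha]$. From now on $O$, $q_0$ and $q_{m+1}$ refer to this interval, and $\hat{\bq}$ is the output. The choice $\alpha=0$ gives JointExp itself.

HSJointExp is $\epsilon$-DP, as observed in \cite{atoms}. Indeed, its law does not depend on the order of the data, so two neighboring datasets can be listed so as to differ in one position. They remain neighbors after the same noise vector is added to both, and it suffices to integrate the privacy inequality of JointExp over the noise.

\subsection{General consistency}

Let $X_1,\dots,X_n$ be independent copies of $X$, and let $G$ be the CDF of $X+w$.

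\begin{theorem}
\label{thm:main}
Suppose that $G$ is continuous, and let $\beta>0$ satisfy $F(\xi_i+\beta)>p_i$ for $1\le i\le m$. Then
\[
\PP\big(\|\hat{\bq}-\bxi\|_\infty>\alpha+\beta\big)\longrightarrow0\qquad\text{as }n\to\infty.
\]
\end{theorem}

Appendix~\ref{proof:main} gives the proof. Both consistency theorems of \cite{atoms} are special cases.

First take $\alpha=0$. If $X$ has a density, then $G=F$ is continuous. If this density is positive on $[\xi_i,\xi_i+\beta]$, then $F(\xi_i+\beta)>F(\xi_i)\ge p_i$. We obtain \cite[Theorem~5]{atoms}, without its continuity assumptions on the density.

\begin{corollary}
\label{cor:je}
If $X$ has a density that is positive on each $[\xi_i-\beta,\xi_i+\beta]$, then JointExp satisfies $\PP(\|\hat{\bq}-\bxi\|_\infty>\beta)\to0$.
\end{corollary}

Next let $w$ be uniform on $[-\alpha,\alpha]$ with $\alpha>0$. Conditioning on $X$ shows that $\PP(X+w=x)=0$ for every $x$, so $G$ is continuous whatever the law of $X$. Call a level $p\in(0,1)$ \emph{flat} if $F$ equals $p$ on an interval of positive length. Flat levels belong to the countable set $F(\mathbb{Q})$. If $p_i$ is not flat, then $F(\xi_i+\beta)>p_i$ for every $\beta>0$, because $F(\xi_i)\ge p_i$. Taking $\beta=\delta-\alpha$ gives the following.

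\begin{corollary}
\label{cor:hs}
Let $X$ have any distribution on $[a,b]$. Suppose that no $p_i$ is flat, which holds for Lebesgue-almost every $\bp$. For every $\delta>0$ and every $\alpha\in(0,\delta)$, the $\epsilon$-DP algorithm HSJointExp with uniform noise on $[-\alpha,\alpha]$ satisfies
\[
\PP\big(\|\hat{\bq}-\bxi\|_\infty\le\delta\big)\longrightarrow1.
\]
\end{corollary}

This contains \cite[Theorem~7]{atoms}, which assumes finitely many atoms and a continuous density whose zero set is a finite union of intervals.

\subsection{An explicit bound and the choice of the noise level}

The proof of \cite[Theorem~5]{atoms} also provides an exponential bound on the failure probability. Our argument does too, as shown in Appendix~\ref{proof:rate}.

\begin{proposition}
\label{prop:rate}
In the setting of Theorem~\ref{thm:main}, let $\eta>0$ satisfy $F(\xi_i-\beta)\le p_i-\eta$ and $F(\xi_i+\beta)\ge p_i+\eta$ for all $i$. If $G$ is $M$-Lipschitz on each $[\xi_i-\alpha-\beta,\xi_i+\alpha+\beta]$, then
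\[
\PP\big(\|\hat{\bq}-\bxi\|_\infty>\alpha+\beta\big)\le
4m\,e^{-\frac{n\eta^2}{2(2m+1)^2}}
+\left(\frac{(2m+1)M(b-a+2\alpha)}{\eta}\right)^{m}e^{-\epsilon n\eta/4}.
\]
\end{proposition}

For JointExp and a density between $\pi_{\min}>0$ and $\pi_{\max}$ on the intervals $[\xi_i-\beta,\xi_i+\beta]$, take $\eta=\beta\pi_{\min}$ and $M=\pi_{\max}$. Compared with \cite[Appendix~C.5]{atoms}, the constant in the privacy exponent improves from $1/16$ to $1/4$, and $\pi_{\max}$ no longer appears in any exponent.

For uniform noise, $M=1/(2\alpha)$ always works and $\eta$ does not depend on $\alpha$. Hence any sequence $\alpha_n\to0$ with $\log(1/\alpha_n)=o(n)$, such as $\alpha_n=1/n$, gives $\hat{\bq}\to\bxi$ in probability for every distribution and all non-flat levels. Exponentially small noise does not have this property.

\begin{example}
Let $X=0$, $[a,b]=[-1,1]$, $m=1$, $\alpha=e^{-cn}$ with $c>0$, and $p_1\le\min(1/2,2c/\epsilon)$. Put $s=e^{-\epsilon np_1/2}\ge\alpha$. The weight $e^{\epsilon\uJE/2}$ equals $s$ to the left of $-\alpha$, is at most $s$ to the right of $\alpha$, and is at most $1$ in between. Thus, for every $n$,
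\[
\PP(\hat q_1\le-1/2)\ge\frac{s/2}{2s+2\alpha}\ge\frac18 .
\]
In particular, the tuning $\alpha=e^{-n\epsilon/48}$, derived for the median in \cite[Section~5.2]{atoms}, does not extend to levels $p_1\le1/24$.
\end{example}

\section{Conclusion}

JointExp is consistent as soon as the target quantiles are unique and nearly optimal candidates fill a set of positive volume. Continuity of the CDF provides that set, and jittering makes any CDF continuous. This gives the guarantees of \cite{atoms} without regularity assumptions on a density. We have not tried to optimize the dependence on $m$ in Proposition~\ref{prop:rate}.

\appendix

\section{Omitted proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:is}}
\label{proof:is}

Reading $\bY$ in increasing order shows that $\mathcal{Q}(\bY)=\bq$ exactly when $\bY$ consists of $q_1,\dots,q_m$ and, for each $i$, of $c_i$ arbitrary further entries in $[q_{i-1},q_i]$. An entry of $\bX$ in this bin lies in no other bin and is none of $q_1,\dots,q_m$, so it can only be matched with one of these $c_i$ entries. The largest possible number of shared entries is therefore $\sum_i\min(N_i,c_i)$. Subtracting it from $n=\sum_iN_i$ gives the first equality.

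For the second, $N_i-c_i$ equals $D_i+1$ if $i\le m$ and $D_i$ if $i=m+1$. Since $D_i$ is an integer, $(D_i+1)_+=(D_i)_++\mathbf{1}\{D_i\ge0\}$. Since $\sum_iD_i=0$, we have $\sum_i(D_i)_+=\frac12\sum_i|D_i|$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

Let $G_n$ be the empirical CDF of $\tilde{\bX}$, and put $e_i=G_n(q_i)-p_i$ for $\bq\in O$. Given $\tilde{\bX}$, the density of $\hat{\bq}$ is proportional to $e^{-\epsilon nL(\bq)/2}$, where $L(\bq)=\frac12\sum_{i=1}^{m+1}|e_i-e_{i-1}|$. As $G$ is continuous, $e_0=e_{m+1}=0$ almost surely. The sequence $(e_j)$ thus goes from $0$ to each $e_i$ and back, and the triangle inequality gives
\begin{equation}
\label{eq:sandwich}
\max_{1\le i\le m}|e_i|\;\le\;L(\bq)\;\le\;\sum_{i=1}^m|e_i|.
\end{equation}

Put $\delta=\alpha+\beta$. From $|w|\le\alpha$, the definition of $\xi_i$ and the hypothesis,
\begin{equation}
\label{eq:shift}
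G(\xi_i-\delta)\le F(\xi_i-\beta)<p_i<F(\xi_i+\beta)\le G(\xi_i+\delta).
\end{equation}
So we can fix $t>0$ such that, for all $i$,
\begin{equation}
\label{eq:outer}
G(\xi_i-\delta)<p_i-(m+1)t,\qquad G(\xi_i+\delta)>p_i+(m+1)t.
\end{equation}
By continuity there are points $a-\alpha<z_1<\dots<z_m<b+\alpha$ with $G(z_i)=p_i$. Fix $h>0$ small enough that the cube $K=\prod_i[z_i-h,z_i+h]$ lies in $O$ and, for all $i$,
\begin{equation}
\label{eq:inner}
G(z_i-h)>p_i-t,\qquad G(z_i+h)<p_i+t.
\end{equation}

By the weak law of large numbers, with probability tending to one, the $4m$ strict inequalities \eqref{eq:outer} and \eqref{eq:inner} also hold for $G_n$. When they do, \eqref{eq:sandwich} and the monotonicity of $G_n$ give $L\le mt$ on $K$, and $L(\bq)\ge(m+1)t$ whenever $\|\bq-\bxi\|_\infty>\delta$. On this event,
\[
\PP\big(\|\hat{\bq}-\bxi\|_\infty>\delta\,\big|\,\tilde{\bX}\big)
\le\frac{\lambda(O)\,e^{-\epsilon n(m+1)t/2}}{\lambda(K)\,e^{-\epsilon nmt/2}}
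=\frac{\lambda(O)}{\lambda(K)}\,e^{-\epsilon nt/2}.
\]
This tends to zero because $t$ and $K$ do not depend on $n$. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}
\label{proof:rate}

Keep $G_n$, $L$ and $\delta$ as above, and now set
\[
t=\frac{\eta}{4m+2},\qquad z_i^{\pm}=G^{-1}(p_i\pm t),\qquad K=\prod_{i=1}^m[z_i^-,z_i^+].
\]
The levels $p_i\pm t$ lie in $(0,1)$ because $t<\eta\le\min(p_i,1-p_i)$. By \eqref{eq:shift}, $G(\xi_i-\delta)\le p_i-\eta$ and $G(\xi_i+\delta)\ge p_i+\eta$. Since $G(z_i^\pm)=p_i\pm t$, the points $z_i^\pm$ lie in $[\xi_i-\delta,\xi_i+\delta]$, and so $z_i^+-z_i^-\ge2t/M$.

Both sequences $(z_i^-)$ and $(z_i^+)$ increase, so sorting the coordinates of a point of $K$ gives a point of $K\cap O$. Hence $\lambda(K\cap O)\ge(2t/M)^m/m!$, whereas $\lambda(O)=(b-a+2\alpha)^m/m!$.

For fixed $x$, Hoeffding's inequality \cite{hoeffding} states that each of the events $G_n(x)>G(x)+t$ and $G_n(x)<G(x)-t$ has probability at most $e^{-2nt^2}$. Exclude the first at the points $\xi_i-\delta$ and $z_i^+$, and the second at the points $\xi_i+\delta$ and $z_i^-$. This costs probability at most $4me^{-2nt^2}$, the first term of the bound.

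On the remaining event, \eqref{eq:sandwich} and monotonicity give $L\le2mt$ on $K\cap O$, and $L(\bq)\ge\eta-t$ whenever $\|\bq-\bxi\|_\infty>\delta$. These two thresholds differ by $\eta/2$. The conditional probability of failure is therefore at most
\[
\frac{\lambda(O)}{\lambda(K\cap O)}\,e^{-\epsilon n\eta/4}\le\left(\frac{M(b-a+2\alpha)}{2t}\right)^m e^{-\epsilon n\eta/4},
\]
which is the second term. \qed

\end{document}
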